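# The optimal bias and variance of clustering coefficient streaming algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming estimators of the global clustering coefficient are usually biased ratios whose errors are assessed by Taylor approximation. We determine, up to a factor $O(\log^6N)$, the memory needed for any given bias and error. We consider insertion-only streams of simple $N$-node graphs with at most twice as many edges as wedges, which includes all graphs without isolated edges. For one pass in worst-case order, under a fixed memory limit that counts stored random bits, mean squared error $\sigma^2$ and bias $\beta$ take

$$\tilde\Theta\big(\min\{\sigma^{-2},N^2\}+\min\{\log(1/\beta),N\}\big)$$

bits. If memory is limited only in expectation, $O(\sigma^{-2}\log^6N)$ bits give an exactly unbiased estimator, an unbiased estimator of its variance, and finite-sample confidence intervals. In random order, its variance is within a polylogarithmic factor of that of ideal wedge sampling.

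## I. Introduction

The clustering coefficient $\mathcal C$ of a network is the fraction of its wedges that are closed. Given $s$ uniformly random wedges, it is easy to estimate. The closed fraction is unbiased, and its variance is at most $\mathcal C/s$ however large the network is.

A single pass over the edges does not offer such wedges. One-pass algorithms therefore sample edges and divide one estimated count by another. Etemadi and Lu [1] asked how large the bias and variance of this ratio are, and how to estimate them without global data. For one edge sampler they derived approximate formulas and a second-order bias correction, and tested them on real networks. Their work raises a more basic question: can the bias be removed altogether, and how much memory and variance does that cost?

This paper answers the question for all one-pass algorithms. Throughout, the graph has at most twice as many edges as wedges. Every network in [1] satisfies this condition, and without some such condition even constant error needs linear memory.

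Our first contribution is an exactly unbiased estimator with $O(s\log^3N)$ bits of expected memory. Its variance is $O(\log^3N)/s$ in every arrival order, and $O(\log^3N)\,\mathcal C/s$ in random order. It needs no information about the graph except a bound $N$ on the node labels. In comparison, the algorithm of Jha, Seshadhri and Pinar [4] is biased and stores $O(\sqrt N)$ edges for constant $\mathcal C$ and constant error.

Our second contribution is a set of matching lower bounds. With $S$ bits, the mean squared error in worst-case order is $\Omega(1/S)$ until $S$ is of order $N^2$. The random-order rate is also optimal up to logarithmic factors, for $\mathcal C$ of order at least $1/S$ and $S$ up to order $N$. The bias follows a different law. Under a fixed limit of $S\le N/8$ bits, including stored random bits, some stream forces bias at least $2^{-8S}$. Exact unbiasedness thus needs $\Omega(N)$ bits under a fixed limit, but only polylogarithmic memory in expectation. Theorem 6 gives the whole trade-off.

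## II. Background and related work

### A. Notations

Let $G$ be a simple graph with $M$ edges on at most $N\ge4$ nodes, with degrees $d_v$. Let $\Lambda=\sum_v\binom{d_v}2$ be the number of wedges. Let $\Delta$ be the number of closed wedges, which is three times the number of triangles. Then $\mathcal C=\Delta/\Lambda$. We call $G$ *admissible* if $1\le M\le2\Lambda$. A nonempty graph without isolated edges is admissible, because every edge lies in a wedge. For admissible graphs,

$$F:=\sum_vd_v^2=2\Lambda+2M\le6\Lambda. \tag{1}$$

Every edge arrives once. An edge $\{v,w\}$ gives two *arcs*, $(v,w)$ and $(w,v)$. For the arc $a=(v,w)$, whose *tail* is $v$, we write

- $r_a\in\{1,\dots,d_v\}$ for its rank, by arrival, among the edges at $v$;
- $c_a=d_v-r_a$ for the number of later edges at $v$;
- $\tau_a\le c_a$ for the number of triangles $\{v,w,u\}$ whose edges arrive in the order $vw$, $vu$, $wu$.

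Each triangle is counted at exactly one arc, so $\sum_a\tau_a=\Delta/3$. Put $L=\lceil\log_2N\rceil$.

An algorithm may toss fresh coins at any time, but anything it reuses must be kept in its state. States are encoded by a prefix-free binary code. The algorithm has *fixed memory* $S$ if the state never exceeds $S$ bits. It has *expected memory* $S$ if, at each moment of each stream, the expected length of the state is at most $S$. Here $S$ is a positive integer. The bias of an estimator is $\mathbb E\widehat{\mathcal C}-\mathcal C$, and its mean squared error (MSE) is $\mathbb E(\widehat{\mathcal C}-\mathcal C)^2$. In random order, expectations also include a uniformly random permutation of the edges.

### B. Related work

The bias of the ratio estimator is noted in [2], [3], [4] and approximated in [1]. Wedge sampling [5] avoids it when the graph is accessible. McGregor, Vorotnikova and Vu [6] implement wedge sampling in streams through $\ell_2$ sampling, which gives the centre of the wedge only after a pass.

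One can also estimate $\mathcal C$ by counting the $T$ triangles. Jayaram and Kallaugher [8] obtain constant relative error in space $\tilde O((M/T)(\Delta_E+\sqrt{\Delta_V}))$, where $\Delta_E$ and $\Delta_V$ are the largest triangle counts at an edge and at a node. In random order, $\tilde O(M/\sqrt T)$ suffices [9]. Both bounds can be polynomial in $N$ when $\mathcal C$ is constant, for example on a clique of $N^{1/3}$ nodes beside a long path. Recent work treats unknown $T$ [10] and degree-wise clustering coefficients [11]. We know of no earlier exactly unbiased one-pass estimator of $\mathcal C$ with sublinear memory and bounded variance, and of no lower bound on the bias.

Our algorithm uses several known tools. Extending a sampled edge by a later neighbour is neighbourhood sampling [7]. Finding heavy coordinates in nested samples comes from [14], [15]. Estimating a reciprocal by a randomly truncated series is a Monte Carlo technique [16], [17], and truncated series give approximately unbiased reciprocals in streams in [18]. Our main additional step is to show that the nested samples select each arc with a weight of mean exactly one and second moment $\tilde O(F/r_a)$.

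On the lower-bound side, the closest result is the $\Omega(\min\{n,\log(1/\gamma)\})$ bound for turnstile samplers with additive error $\gamma$ [19]. Our bias bound needs no deletions and allows arbitrary real outputs. It uses the factorization of protocols that compute a matrix in expectation [20]. Hiding an edge that lies in many triangles is an idea from [21], and accuracy-dependent lower bounds for triangle counts appear in [22].

### C. The algorithm

We would like to keep an arc $a$ with probability about $r_a/F$. The rank $r_a$ is unknown, since we cannot store the degrees. Instead we thin out the nodes until the tail of $a$ stands out among the survivors.

**Levels.** Identify the nodes with elements of $GF(2^L)$. Let $h(v)=\alpha v+b$, with $\alpha\ne0$ and $b$ uniform and independent. Let $V_\ell$ be the set of nodes $v$ for which the first $\ell$ bits of $h(v)$ are zero. Then $V_0\supseteq\dots\supseteq V_L$ and $|V_L|\le1$. For $u\neq v$, the difference $h(u)-h(v)$ is uniform among the nonzero elements and independent of $h(v)$. Hence for $\ell\ge1$,

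$$\Pr[v\in V_\ell,\ u\in V_{\ell-1}]\le2^{-\ell}\,2^{1-\ell}. \tag{2}$$

**Tests.** Level $\ell<L$ sketches the vector $x$ of current degrees of the nodes in $V_\ell$. We use the AMS sketch [12] and CountSketch [13], with seeds independent of $h$. They take $O(\log^2N)$ bits including seeds. For any fixed $x$ and $v$, they estimate both $\|x\|_2$ and $x_v$ within $\|x\|_2/10$, with probability at least $1-N^{-8}$.

The test *accepts* $v$ if the estimate of $x_v$ is at least half the estimate of $\|x\|_2$. When both estimates are accurate,

$$\text{accept}\Rightarrow x_v\ge\|x\|_2/3,\qquad \text{reject}\Rightarrow x_v^2\le\sum_{u\ne v}x_u^2. \tag{3}$$

Level $L$ always accepts. This agrees with (3) because $|V_L|\le1$.

```
Algorithm 1: Level-wise arc sampling
Level l = 0..L holds an arc (v_l, w_l) and a node u_l, initially
undefined, and numbers n_l = c_l = z_l = 0.

for each new edge e:
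    for each level l that holds an arc:
        if e = {w_l, u_l}:  z_l = 1
        if e = {v_l, u} for some u:
            c_l += 1
            with probability 1/c_l:  u_l = u, z_l = 0
    for each of the two arcs (v, w) of e, in turn:
        add 1 to coordinate v in every sketch l with v in V_l
        find the least l such that v is in V_l and test l accepts v
        if there is one (level l "claims" the arc):
            n_l += 1
            with probability 1/n_l:
                (v_l, w_l) = (v, w), c_l = z_l = 0, u_l undefined
```

The output is

$$X=3\sum_{\ell=0}^LX_\ell,\qquad X_\ell=2^\ell n_\ell c_\ell z_\ell .$$

The algorithm has fixed memory $O(\log^3N)$.

## III. The variance of the closed-wedge estimator

Fix the arrival order, and let $I_\ell(a)$ indicate that level $\ell$ claims the arc $a$. Given all the claims, the arc finally held at level $\ell$ is uniform among the $n_\ell$ arcs claimed there. Given that this arc is $a$, we have $c_\ell=c_a$. If $c_a>0$, then $z_\ell=1$ with probability $\tau_a/c_a$. Therefore

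$$\mathbb EX_\ell=\sum_a\mathbb E[2^\ell I_\ell(a)]\,\tau_a,\qquad
\mathbb EX_\ell^2=\sum_a\mathbb E[4^\ell n_\ell I_\ell(a)]\,c_a\tau_a .$$

Lemmas 1 and 2 in the Appendix evaluate the two weights:

$$\sum_\ell\mathbb E[2^\ell I_\ell(a)]=1,\qquad \mathbb E[4^\ell n_\ell I_\ell(a)]\le\frac{15F}{r_a}.$$

The first gives $\mathbb EX=3\sum_a\tau_a=\Delta$. The second, with the Cauchy–Schwarz inequality and (1), gives

$$\mathbb EX^2\le9(L+1)\sum_\ell\mathbb EX_\ell^2\le810(L+1)^2\Lambda Q,\qquad Q:=\sum_a\frac{c_a\tau_a}{r_a}. \tag{4}$$

Early arcs have large weights, but their total cost is only a harmonic sum. Since $c_a\tau_a\le d_v^2$ and $\sum_{r\le N}1/r\le L+1$, every order has

$$Q\le(L+1)F\le6(L+1)\Lambda .$$

Now let the order be random. Then $Q$ is at most the sum of $d_v/r_{(v,w)}$ over the $2\Delta$ ordered triples $(v,w,u)$ that form a triangle. The rank $r_{(v,w)}$ is uniform on $\{1,\dots,d_v\}$, so each term has mean $\sum_{r\le d_v}1/r$. Thus $\mathbb EQ\le2(L+1)\Delta$. Substituting both bounds in (4) proves the following.

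**Theorem 1.** *For every admissible graph and every order, $\mathbb EX=\Delta$ and $\mathbb EX^2\le4860(L+1)^3\Lambda^2$. In random order, $\mathbb EX^2\le1620(L+1)^3\Lambda\Delta$.*

## IV. The bias-free estimator

Dividing $X$ by an estimate of $\Lambda$ would introduce bias. We multiply it by an independent unbiased estimate of $1/\Lambda$ instead.

Lemma 3 gives a pair $(U,B)$, computed from linear sketches of $O(\log^2N)$ bits. Its two entries are independent and satisfy

$$\mathbb EU=\Lambda,\qquad \mathbb EB^2\le2/\Lambda^2,\qquad \mathbb E(1-UB)^2\le1/8. \tag{5}$$

Before the stream starts, draw an integer $J\geq 0$ with $\Pr[J\ge j]=2^{-j}$. Maintain independent pairs $(U_j,B_j)$ for $0\le j\le J$, and output

$$Y=\sum_{j=0}^{J}2^jB_j\prod_{i<j}(1-U_iB_i).$$

By (5), the $j$th term, multiplied by the indicator of $J\ge j$, has $L^2$ norm at most

$$2^{j/2}\cdot\frac{\sqrt2}{\Lambda}\cdot8^{-j/2}=\frac{\sqrt2}{\Lambda}\,2^{-j}.$$

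Hence $\mathbb EY^2\le8/\Lambda^2$, and we may take expectations term by term. Put $\mu=\mathbb EB$. Then $|1-\Lambda\mu|=|\mathbb E(1-UB)|<1$, and

$$\mathbb EY=\sum_{j\ge0}\mu(1-\Lambda\mu)^j=\frac1\Lambda .$$

Let $Z_1,\dots,Z_s$, with $s\ge2$, be independent copies of $XY$ run on the same stream. Define

$$\widehat{\mathcal C}=\frac1s\sum_iZ_i,\qquad \widehat V=\frac1{s(s-1)}\sum_i(Z_i-\widehat{\mathcal C})^2,\qquad K=4\cdot10^4(L+1)^3 .$$

**Theorem 2.** *The estimator $\widehat{\mathcal C}$ takes one pass and expected memory $O(s\log^3N)$. For every admissible graph, the following hold.*

1. *In every order, $\mathbb E\widehat{\mathcal C}=\mathcal C$ and $\mathbb E\widehat V=\operatorname{var}(\widehat{\mathcal C})\le K/s$.*
2. *In random order, $\mathbb E\widehat V=\operatorname{var}(\widehat{\mathcal C})\le K\mathcal C/s$.*
3. *Let $0<\delta<1$ and $\lambda=K/(s\delta)$. In every order, the interval $\widehat{\mathcal C}\pm\sqrt\lambda$ contains $\mathcal C$ with probability at least $1-\delta$. In random order, so does the interval $\widehat{\mathcal C}\pm\big(\lambda+(\lambda|\widehat{\mathcal C}|)^{1/2}\big)$.*

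*Proof.* The memory bound follows from $\mathbb EJ=1$. Given the order, the $Z_i$ are independent and identically distributed, with mean $\Delta/\Lambda$ and second moment at most $8\,\mathbb EX^2/\Lambda^2$. Theorem 1 now gives item 1.

The conditional mean does not depend on the order. The variance in random order is therefore the average of the conditional variances, which gives item 2.

Item 3 follows from Chebyshev's inequality. In random order, it shows that $e=|\widehat{\mathcal C}-\mathcal C|$ satisfies $e^2\le\lambda\mathcal C\le\lambda(|\widehat{\mathcal C}|+e)$ with probability at least $1-\delta$. Solving for $e$ gives the stated interval. ∎

In random order the relative standard error is thus at most $\sqrt K\,(s\mathcal C)^{-1/2}$. Since $s\mathcal C$ is the expected number of closed wedges among $s$ uniform wedges, this is a worst-case counterpart of the inverse-square-root rule proposed in [1].

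Next we impose a fixed memory limit. Let $J_1,\dots,J_s$ be the truncation points of the copies. Since $\mathbb E(3/2)^J=2$, Markov's inequality gives

$$\Pr\Big[\sum_iJ_i>t\Big]\le2^s(2/3)^t\le2^{s-t/2}.$$

Given $\sigma,\beta\in(0,1]$, choose

$$s=\lceil2K/\sigma^2\rceil,\qquad \eta=\min\{\sigma,\beta\}/2,\qquad t=2s+4\log_2(1/\eta).$$

If $\sum_iJ_i$ exceeds $t$, stop and output $0$. This has probability at most $\eta^2$. By Cauchy–Schwarz, it creates an absolute bias of at most $\eta(\mathbb E\widehat{\mathcal C}^2)^{1/2}\le\sqrt2\,\eta\le\beta$. It adds at most $\mathcal C^2\eta^2$ to the MSE.

Alternatively, we can store all degrees in $O(N\log N)$ bits and use $Y=1/\Lambda$ exactly. We have proved the following.

**Theorem 3.** *On admissible graphs, fixed memory $O(\sigma^{-2}\log^6N+\log(1/\beta)\log^2N)$ gives absolute bias at most $\beta$ and MSE at most $\sigma^2$ in every order. In random order the MSE is at most $\sigma^2\mathcal C$. Fixed memory $O(\sigma^{-2}\log^6N+N\log N)$ gives the same MSE bounds with zero bias.*

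## V. Lower bounds

No graph in this section has an isolated edge, so all are admissible. The bounds apply to every algorithm in the model of Section II-A, whether or not it samples edges.

### A. The variance

We hide a uniform vector $x\in\{\pm1\}^m$ in the early edges and a query vector $y$ in the late edges. Suppose $\mathbb Ey_iy_j$ equals $\rho$ when $i=j$ and $0$ otherwise. Lemma 4 then shows that an estimate of $\langle x,y\rangle$ from a state of entropy at most $S$ has MSE at least $\rho(m-2S)$. Expected memory $S$ bounds this entropy, because states are prefix-free.

**Theorem 4.** *Consider any one-pass algorithm, biased or not, with expected memory $S$.*

1. *If $S\le N^2/225$, some admissible graph and order give MSE at least $1/(400S)$.*
2. *If $S\le N/40$, some admissible graph with $\mathcal C\le S^{-1/2}$ and some order give MSE at least $1/(72S)$.*
3. *If $S\le N/80$ and $1/S\le\gamma\le1$, some admissible graph with $\mathcal C\le\gamma$ gives MSE at least $\gamma/(3456S)$ in random order.*

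Items 1 and 3 match the two variance bounds of Theorem 2. Item 2 shows that the factor $\mathcal C$ cannot be gained in worst-case order.

*Proof of item 1.* Let $n=\lceil2\sqrt S\rceil\le3\sqrt S$, and let $x\in\{\pm1\}^{n\times n}$ be uniform. Take nodes $u_{i,c}$ and $v_{j,c}$ for $i,j\le n$ and $c=\pm1$. First stream the edges $\{u_{i,c},v_{j,cx_{ij}}\}$ for all $i,j,c$. Then draw $a,b\in\{\pm1\}^n$ uniformly, and join each of $n$ new nodes to all the nodes $u_{i,a_i}$ and $v_{j,b_j}$. This uses $5n\le N$ nodes.

There are $3n$ nodes of degree $2n$ and $2n$ nodes of degree $n$. So $\Lambda$ is a fixed number, at most $7n^3$. The nodes $u_{i,a_i}$ and $v_{j,b_j}$ are adjacent exactly when $a_ib_jx_{ij}=1$. With $y_{ij}=a_ib_j$, we get

$$\mathcal C=\frac{3n}{2\Lambda}\big(n^2+\langle x,y\rangle\big).$$

Lemma 4 applies with $m=n^2\geq 4S$ and $\rho=1$. The average MSE is at least

$$\Big(\frac3{14n^2}\Big)^2\frac{n^2}2\ge\frac1{400S}.$$

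*Proof of item 2.* Let $d=\lceil2\sqrt S\rceil$ and $m=d^2$. For each $j\le m$, stream the edges $\{u_j,v_j\}$ and $\{v_j,w_{j,x_j}\}$. Then choose $j$ uniformly, and join each of $d$ new nodes to $v_j$ and $w_{j,1}$. This uses $4d^2+d\le N$ nodes.

If $x_j=-1$, there is no triangle. If $x_j=1$, then $\Delta=3d$ and $\Lambda=2d^2+3d$. Hence

$$\mathcal C=\frac{3(1+x_j)}{2(2d+3)}\le S^{-1/2}.$$

Apply Lemma 4 with $y$ the $j$th unit vector and $\rho=1/m$. Any estimate of $x_j$ has MSE at least $1/2$. Since $2d+3\le9\sqrt S$, the average MSE for $\mathcal C$ is at least $1/(72S)$.

*Proof of item 3.* For $x\in\{\pm1\}^n$ and $y\in\{-1,0,1\}^n$, let $G(x,y)$ have the edges

$$\{u_j,v_j\},\qquad\{v_j,w_{j,x_j}\},\qquad\{u_j,w_{j,y_j}\}\qquad(1\le j\le n).$$

We call the last two the $x$-edge and the $y$-edge of $j$. Let $T$ be the number of indices with $x_j=y_j$. Then $\Delta=3T$ and $\Lambda=2n+T$, so

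$$\mathcal C=\frac{3T}{2n+T}. \tag{6}$$

Take $n=16S$ and $t=\lfloor2\gamma n/3\rfloor\ge\gamma n/3$. Let $x$ be uniform, and let $y$ be uniform among the vectors with exactly $t$ nonzero entries. The graph uses at most $5n\le N$ nodes. It has $\mathcal C\le\gamma$ and $\langle x,y\rangle=2T-t$.

The function (6) maps $[0,n]$ onto $[0,1]$ with derivative at least $2/(3n)$. Clipping $\widehat{\mathcal C}$ to $[0,1]$ and inverting (6) therefore estimates $\langle x,y\rangle$ with error at most $3n|\widehat{\mathcal C}-\mathcal C|$.

Generate the random order by giving the three edges of each $j$ independent uniform times in $[0,1]$, independently of $x$ and $y$. Let $\mathcal B$ be the set of indices whose $y$-edge arrives after time $1/2$. Let $\mathcal A\subseteq\mathcal B$ consist of those whose $x$-edge arrives before time $1/2$. Then $\mathbb E|\mathcal A|=n/4$.

Condition on the times, on $x$ outside $\mathcal A$, and on $y$ outside $\mathcal B$. The state $W$ at time $1/2$ now depends only on $x_{\mathcal A}$ and the earlier coins. The output depends only on $W$, $y_{\mathcal B}$ and the later coins. The part of $\langle x,y\rangle$ outside $\mathcal A$ is determined by $y_{\mathcal B}$.

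So Lemma 4 applies to $\langle x_{\mathcal A},y_{\mathcal A}\rangle$, with $\rho$ the fraction of nonzero entries of $y_{\mathcal B}$. (If $\mathcal B$ is empty, put $\rho=t/n$; the bound is then trivial.) Given only the times, $\rho$ has mean $t/n$. Consequently

$$9n^2\,\mathbb E(\widehat{\mathcal C}-\mathcal C)^2\ge\frac tn\Big(\frac n4-2S\Big)=\frac t8 .$$

The average MSE is at least $\gamma/(216n)=\gamma/(3456S)$.

In each of the three cases, some input attains at least the average. ∎

### B. The bias

A bounded memory forces the matrix of expected outputs to have low rank. We show that the division in (6) gives full rank, with an explicit margin. The argument allows several passes.

**Theorem 5.** *Suppose an algorithm makes $p$ passes with fixed memory $S\le N/(8p)$, and its output has a finite mean on every admissible stream. Then some admissible graph and order give absolute bias at least $2^{-8pS}$, whatever the variance.*

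*Proof.* Let $n=2pS$, and consider $G(x,y)$ for $x,y\in\{\pm1\}^n$. This uses $4n\le N$ nodes. Stream the $y$-edges last.

The state crosses between the two parts of the stream $2p-1$ times. There are at most $2^{(2p-1)S}<2^n$ possible sequences $\pi$ of crossing states. The two parts share no randomness except through these states. Hence the probability of $\pi$ is a function of $x$ times a function of $y$. Given $\pi$, the mean output depends only on $y$. It follows that

$$E(x,y):=\mathbb E[3-\widehat{\mathcal C}]=\sum_\pi f_\pi(x)g_\pi(y)$$

for some real functions $f_\pi,g_\pi$. The $2^n\times2^n$ matrix $E$ is therefore singular.

By (6), the corresponding matrix of true values is

$$A(x,y):=3-\mathcal C=\frac{6n}{2n+T}=6n\int_0^1z^{2n-1}z^{T}\,dz .$$

The matrix with entries $z^{T}$ is the $n$th tensor power of $\begin{pmatrix}z&1\\1&z\end{pmatrix}$. Its eigenvalues are $(z+1)^{n-i}(z-1)^i$ for $0\le i\le n$, in an orthonormal basis that does not depend on $z$. Each of them has constant sign on $(0,1)$ and absolute value at least $(1-z)^n$. So every eigenvalue of the symmetric matrix $A$ has absolute value at least

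$$6n\int_0^1z^{2n-1}(1-z)^n\,dz=3\binom{3n}n^{-1}\ge8^{-n}.$$

Since $E$ is singular, $A-E$ has operator norm at least $8^{-n}$. Some entry of $A-E$ then has absolute value at least $2^{-n}8^{-n}=2^{-8pS}$. That entry is the bias on $G(x,y)$. ∎

### C. The trade-off

Let $S^*(N,\sigma,\beta)$ be the least fixed memory of a one-pass algorithm that has MSE at most $\sigma^2$ and absolute bias at most $\beta$ on all admissible graphs in all orders. We read $\log(1/0)$ as $\infty$.

**Theorem 6.** *Let $0<\sigma\le1$ and $0\le\beta\le1$, and put*

$$D=\min\{\sigma^{-2},N^2\}+\min\{\log_2(1/\beta),N\}.$$

*Then $c_1D\le S^*(N,\sigma,\beta)\le c_2D\log^6N$ for absolute constants $c_1,c_2>0$.*

*Proof.* If $\sigma\le1/N$, store the adjacency matrix. Otherwise use the cheaper algorithm of Theorem 3. This gives the upper bound.

Item 1 of Theorem 4 gives $S^*\ge\min\{\sigma^{-2},N^2\}/400$. Theorem 5 with $p=1$ gives $S^*\ge\min\{\log_2(1/\beta),N\}/8$. Together they give the lower bound. ∎

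## VI. Discussions and Conclusions

Up to logarithmic factors, variance and bias have separate costs in memory. The variance falls as the reciprocal of the memory, while the bias falls exponentially. In worst-case order, the bias cannot vanish under a fixed limit of $o(N)$ bits. It does vanish once the memory is allowed an exponentially decaying tail.

Some condition like admissibility is necessary. In item 2 of Theorem 4, omit the edges $\{u_j,v_j\}$ and add only one new node. Then $\mathcal C=(1+x_j)/2$, and Lemma 4 shows that MSE below $1/8$ needs $\Omega(N)$ bits.

Our results are theoretical. The constant in $K$ is large, each edge updates all $s$ copies, and we report no experiments. The unbiased estimate may fall outside $[0,1]$. Clipping it cannot increase the MSE, but may restore some bias.

Theorem 5 uses a worst-case order and charges for stored random bits. We do not know whether it holds in random order, and it does not cover algorithms with a free random oracle. The exact power of $\log N$ in Theorem 6 also remains open.

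## Appendix

**Lemma 1.** *For every order and every arc $a$, $\sum_{\ell=0}^L\mathbb E[2^\ell I_\ell(a)]=1$.*

*Proof.* Let $v$ be the tail of $a$, and write $I_\ell=I_\ell(a)$. Let $P_\ell$ indicate that $v\in V_\ell$ and that no lower level claims $a$. Then $P_0=1$, and $P_L=I_L$ because level $L$ always accepts. For $\ell<L$,

$$P_{\ell+1}=(P_\ell-I_\ell)\cdot\mathbf 1[\text{bit }\ell+1\text{ of }h(v)\text{ is }0].$$

The factor $P_\ell-I_\ell$ is determined by $\alpha$, the first $\ell$ bits of $b$, and the sketch seeds. Bit $\ell+1$ of $b$ is uniform and independent of all of these. Hence

$$\mathbb E[2^{\ell+1}P_{\ell+1}]=\mathbb E[2^\ell P_\ell]-\mathbb E[2^\ell I_\ell].$$

Summing over $\ell<L$ proves the lemma. The argument does not require the tests to be accurate. ∎

**Lemma 2.** *For every order, arc $a$ and level $\ell$, $\mathbb E[4^\ell n_\ell I_\ell(a)]\le15F/r_a$, where $n_\ell$ is the final count at level $\ell$.*

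*Proof.* Given $h$, the vectors sketched at each level are fixed by the stream. There are at most $2ML\le N^3$ possible tests. So all of them satisfy (3), except with probability at most $N^{-5}$. Since $4^\ell n_\ell\le4N^4$, the exceptional event contributes at most $4/N\le1\le F/r_a$. We now bound the contribution of the event on which (3) always holds.

Suppose a coordinate of a nonnegative integer vector rises from $q-1$ to $q$, changing the vector from $x'$ to $x$. If $q\ge\|x\|_2/3$, then

$$\|x\|_2-\|x'\|_2=\frac{2q-1}{\|x\|_2+\|x'\|_2}\ge\frac q{2\|x\|_2}\ge\frac16. \tag{7}$$

No update decreases the norm.

At level $0$, every claim raises the norm by at least $1/6$, and the final norm is $\sqrt F$. As $r_a\le\sqrt F$, we get $n_0\le6\sqrt F\le6F/r_a$.

Now let $\ell\ge1$, let $v$ be the tail of $a$, and put

$$R=\sum_{u\in V_{\ell-1}\setminus\{v\}}d_u^2 .$$

We count the arcs claimed at level $\ell$ in two groups.

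- *Arcs with tail other than $v$.* Apply (7) to the level-$\ell$ vector with coordinate $v$ deleted. The deletion only lowers the norm, so each such claim still raises this norm by at least $1/6$. Its final value is at most $\sqrt R$, so there are at most $6\sqrt R$ such arcs.
- *Arcs with tail $v$.* Each was rejected at level $\ell-1$, so its rank is at most $\sqrt R$ by (3). Their ranks are distinct, so there are at most $\sqrt R$ such arcs.

If $I_\ell(a)=1$, then $v\in V_\ell$ and $r_a\le\sqrt R$. In that case $n_\ell\le7\sqrt R\le7R/r_a$. By (2), the contribution is at most

$$\frac{7\cdot4^\ell}{r_a}\,\mathbb E\big[R\,\mathbf 1[v\in V_\ell]\big]\le\frac{14F}{r_a}.$$

Adding the exceptional event completes the proof. ∎

**Lemma 3.** *For admissible graphs, independent variables $U$ and $B$ satisfying (5) can be computed in one pass with $O(\log^2N)$ bits.*

*Proof.* Count $M$ exactly. For four-wise independent uniform signs $\xi_v$, the variable $\Gamma=(\sum_v\xi_vd_v)^2$ has mean $F$ and variance at most $2F^2$, and takes $O(\log N)$ bits to compute [12]. By (1), the variable $\Gamma/2-M$ has mean $\Lambda$ and variance at most $18\Lambda^2$. Let $U$ be the average of $7200$ independent copies of it. Then $\mathbb EU=\Lambda$ and $\operatorname{var}(U)\le\Lambda^2/400$.

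By Chebyshev's inequality, a copy of $U$ is within $\Lambda/10$ of $\Lambda$ with probability at least $3/4$. The median $\Lambda'$ of $O(\log N)$ further independent copies is therefore that close with probability at least $1-N^{-10}$. Put $B=1/\max\{1,\Lambda'\}$.

Since $1\le\Lambda\le N^3$, we have $|1-\Lambda B|\le1/9$ on this event, and $|1-\Lambda B|\le N^3$ always. Thus

$$\mathbb E(1-\Lambda B)^2\le\frac1{81}+N^{-4}<\frac1{60}.$$

In particular $\mathbb E(\Lambda B)^2\le2$. Finally, by independence,

$$\mathbb E(1-UB)^2=\mathbb E(1-\Lambda B)^2+\operatorname{var}(U)\,\mathbb EB^2\le\frac1{60}+\frac1{200}<\frac18. \qquad ∎$$

**Lemma 4.** *Let $x$ be uniform on $\{\pm1\}^m$, and let $W$ have entropy at most $S$ bits. Let $(y,\zeta)$ be independent of $(x,W)$, where $y\in\mathbb R^m$ and $\mathbb E\,yy^{\mathsf T}=\rho I$. Then every function $g$ satisfies*

$$\mathbb E\big(g(W,y,\zeta)-\langle x,y\rangle\big)^2\ge\rho(m-2S).$$

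*Proof.* The best choice of $g$ is the conditional mean. Its MSE is

$$\mathbb E\big[y^{\mathsf T}\operatorname{cov}(x\mid W)\,y\big]=\rho\sum_i\big(1-\mathbb E\mu_i^2\big),\qquad \mu_i=\mathbb E[x_i\mid W].$$

Pinsker's inequality gives $\mathbb E\mu_i^2\le(2\ln2)\,I(x_i;W)$, with mutual information measured in bits. The coordinates of $x$ are independent, so $\sum_iI(x_i;W)\le I(x;W)\le S$. Hence $\sum_i\mathbb E\mu_i^2\le2S$. ∎
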